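# Directed minimum power k-edge-connectivity admits ratio (1+ε) ln n + O(k/ε²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed graph with edge costs, each node pays for its most expensive outgoing edge, and the total payment is the power of the graph. The problems Min-Power k-Edge-Outconnected Subgraph and Min-Power k-Edge-Connected Subgraph ask for a spanning subgraph of least power that has $k$ edge-disjoint paths from a root to every node, or from every node to every other node, respectively. Nutov (2010) gave ratio $O(k\ln n)$ for both, where $n$ is the number of nodes. We give a deterministic algorithm with ratio $(1+\varepsilon)\ln n+O(k/\varepsilon^2)$ for any $\varepsilon\in(0,1]$. This yields ratio $O(k+\ln n)$ for all $k$, and $(1+o(1))\ln n$ for $k=o(\ln n)$. The same ratio holds, under an oracle assumption, for min-power covers of any positively intersecting supermodular set-function with maximum value $k$. Unless P = NP, the coefficient of $\ln n$ cannot be taken below 1. We also show that, with parallel edges allowed, ratio $(1-\varepsilon)k+\mathrm{polylog}(n)$ would imply P = NP.

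*Keywords:* Approximation algorithms; Power minimization; Directed graphs; Edge-connectivity; Supermodular functions

## 1. Introduction and preliminaries

A wireless station that transmits at a given power reaches all the stations within its range at once. The energy needed to operate a network is therefore determined by the most demanding link of each station. We study how to minimize this energy when the network must withstand link failures.

Graphs in this paper are directed and may have parallel edges. Edge costs $c(e)$ are non-negative rationals. For an edge set $I$ on $V$, let $p_I(v)$ be the largest cost of an edge of $I$ with tail $v$, or $0$ if there is none. The *power* of $I$ is $p(I)=\sum_{v\in V}p_I(v)$. Note that $p$ is subadditive and that $p(I)\le c(I)$.

We call a graph *$k$-edge-outconnected from $r$* if every other node can be reached from $r$ by $k$ edge-disjoint paths, and *$k$-edge-connected* if this holds for every choice of $r$. Following Nutov [12], we state our problems in augmentation form.

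**Min-Power $(k_0,k)$-Edge-Outconnectivity Augmentation**
*Instance:* Integers $k>k_0\ge0$, a graph $G_0$ on $V$ that is $k_0$-edge-outconnected from $r$, and a set $\mathcal I$ of candidate edges with costs.
*Objective:* Minimize $p(I)$ over all $I\subseteq\mathcal I$ for which $G_0+I$ is $k$-edge-outconnected from $r$.

Replacing "outconnected from $r$" by "connected" gives Min-Power $(k_0,k)$-Edge-Connectivity Augmentation. When $k_0=0$ and $G_0$ has no edges, we get Min-Power $k$-Edge-Outconnected Subgraph and Min-Power $k$-Edge-Connected Subgraph.

Let $n=|V|$ and let $H(n)$ be the $n$th harmonic number. For $k=1$, Calinescu, Kapoor, Olshevsky and Zelikovsky [1] obtained ratios $2H(n)$ and $2H(n)+1$ for the two problems. For general $k$, Nutov [12] obtained ratios $3(k-k_0)H(n)$ and $(k-k_0)(3H(n)+1)$. He later obtained ratio $O(k\ln n)$ for the node-connectivity versions as well [13]. We know of no earlier improvement of the order $k\ln n$ for our problems. For the related min-cost problem in quasi-bipartite graphs, the factor $k$ can be replaced by $\ln k$ [2,14], but the hardness results of Lando and Nutov [10] make this unlikely here.

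We show that the product of $k$ and $\ln n$ can be replaced by a sum.

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$, both* Min-Power $(k_0,k)$-Edge-Outconnectivity Augmentation *and* Min-Power $(k_0,k)$-Edge-Connectivity Augmentation *admit a deterministic approximation algorithm with ratio*
$$(1+\varepsilon)\ln n+O\big((k-k_0)/\varepsilon^2\big)$$
*and running time polynomial in the input size and $1/\varepsilon$. In particular,* Min-Power $k$-Edge-Outconnected Subgraph *and* Min-Power $k$-Edge-Connected Subgraph *admit ratio*
$$\ln n+O\big(k+k^{1/3}\ln^{2/3}n\big)=O(k+\ln n).$$

Already for $k=1$ the problems contain Set-Cover, with one node for each set and each element [1]. Hence ratio $(1-\varepsilon)\ln n$ is NP-hard to achieve, by [3, Corollary 1.5]. A term linear in $k$ is necessary too.

**Theorem 1.2.** *Let $\varepsilon\in(0,1)$ and $C\ge1$ be constants. Unless P = NP, neither* Min-Power $k$-Edge-Outconnected Subgraph *nor* Min-Power $k$-Edge-Connected Subgraph *admits ratio $(1-\varepsilon)k+\ln^C n$, when $k$ is part of the input and parallel edges are allowed.*

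We derive Theorem 1.1 from a result on set-functions. Let $d^{in}_I(X)$ be the number of edges of $I$ that enter $X$.

**Definition 1.1.** A function $f:2^V\to\mathbb Z$ is *positively intersecting supermodular* if
$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$$
whenever $X\cap Y\ne\emptyset$ and $f(X),f(Y)>0$. The *residual function* of $f$ with respect to an edge set $I$ is $f_I=f-d^{in}_I$, and $I$ *covers* $f$ if $f_I\le0$. A vector $m\in\mathbb Z_+^V$ is a *$j$-supply* of $f$ if $f(X)\le m(X)+j$ for all $X\subseteq V$, where $m(X)=\sum_{v\in X}m(v)$.

Since $d^{in}_I$ is submodular, $f_I$ is positively intersecting supermodular whenever $f$ is.

**Min-Power Set-Function Edge-Cover**
*Instance:* A set-function $f$ on $V$, and an edge set $\mathcal I$ with costs that covers $f$.
*Objective:* Minimize $p(I)$ over all $I\subseteq\mathcal I$ that cover $f$.

We assume that $\max_X f(X)$ is given, and we access $f$ through the following query. In our application it is a single minimum cut computation.

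**Assumption 1.** Given $I\subseteq\mathcal I$, an integer $j\ge1$, a $j$-supply $m$ of $f_I$, and nodes $u,v$ (possibly equal), one can in polynomial time find the inclusion minimal set $X\supseteq\{u,v\}$ with $f_I(X)=m(X)+j$, or determine that there is none.

**Theorem 1.3.** *Let $f$ be positively intersecting supermodular with $k=\max_X f(X)\ge1$. Under Assumption 1,* Min-Power Set-Function Edge-Cover *admits a deterministic algorithm with ratio $(1+\varepsilon)\ln n+O(k/\varepsilon^2)$ for every $\varepsilon\in(0,1]$. Its running time is polynomial in the input size and $1/\varepsilon$.*

The $\{0,1\}$-valued case is the problem of covering an intersecting family. There Theorem 1.3 gives ratio $\ln n+O(\ln^{2/3}n)$, compared with $3H(n)$ in [12].

The algorithm of [12] raises the connectivity one unit at a time and loses a logarithmic factor for each unit. We work on all $k$ units together. We keep a chain $m_0\ge m_1\ge\dots\ge m_k=0$, where $m_j$ is a $j$-supply of the residual function, and measure progress by $\sum_j\beta^jm_j(V)$ for a large $\beta$. The tight sets of different levels can be uncrossed with one another, so one primal-dual process can serve all levels. Our main technical result bounds the cost of this process with no factor depending on $k$. Each phase then divides the potential by almost $\beta$ for about $\ln\beta$ times the optimum, plus an overhead that totals $O(k\ln\beta)$ times the optimum over all phases.

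Several ingredients come from earlier work.

- Recording deficiencies by node vectors is a standard tool in connectivity augmentation; see Frank [5].
- Exponential potentials are standard for multicover problems [16], and we derandomize by pessimistic estimators [15].
- Our primal-dual process extends Frank's algorithm for intersecting families [6], with penalties in the spirit of Goemans and Williamson [8]. The proof of Lemma 2.3 adapts the witness set argument of [12].
- The case distinction in Lemma 2.4 is related to the "killer" and "expansion" edges of Friggstad and Mousavi [7].
- The reduction for Theorem 1.2 uses the idea of agreement among many provers, due to Feige [4] and Moshkovitz [11].

Section 2 develops the procedure used in one phase. Sections 3, 4 and 5 prove Theorems 1.3, 1.1 and 1.2, respectively.

**Notation.** The optimal value is denoted by $\mathsf{opt}$. A *star* $s$ is given by a *center* $v$ and a number $p_s$ that is the cost of some edge of $\mathcal I$ leaving $v$. It consists of all edges of $\mathcal I$ that leave $v$ and cost at most $p_s$. There are at most $|\mathcal I|$ stars. A star, or a set of stars, *enters* $X$ if one of its edges does. We often use the fact that an edge entering $X\cap Y$ or $X\cup Y$ enters $X$ or $Y$.

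## 2. Partial covers of graded families

**Definition 2.1.** A sequence $\mathcal T_1,\dots,\mathcal T_k$ of families of non-empty subsets of $V$ is a *graded family* if, for all $i\le j$,
$$X\in\mathcal T_i,\quad Y\in\mathcal T_j,\quad X\cap Y\neq\emptyset\quad\Longrightarrow\quad X\cap Y\in\mathcal T_i,\quad X\cup Y\in\mathcal T_j .$$
A *demand* of level $i$ is a pair $(X,i)$ with $X\in\mathcal T_i$. A *token* of level $j$ is a pair $(u,j)$ with $u\in V$ and $1\le j\le k$. An edge *covers* the demand $(X,i)$ if it enters $X$. The token $(u,j)$ *covers* it if $u\in X$ and $i\le j$.

Throughout this section we fix the following data:

- a graded family, and numbers $n_j$ such that $\mathcal T_j$ has at most $n_j$ pairwise disjoint members;
- integers $\ell\ge2$ and $\beta$ with $2\le\beta\le e^{\ell^2-\ell}$, and a rational $\mu>0$;
- a *fractional cover* $y$, namely, weights $y_s\ge0$ on the stars such that every member of every $\mathcal T_j$ is entered by stars of total weight at least 1.

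Let
$$w_j=\mu\beta^j\quad(0\le j\le k),\qquad B=\sum_{j=1}^k n_jw_{j-1}.$$
The *price* of a token of level $j$ is $w_j-w_{j-1}$. For $p\ge0$, let $\rho(p)$ be the length of $[0,4p)\cap[w_0,w_k)$. Put
$$\pi_s=p_s+2\rho(p_s),\qquad \pi(y)=\sum_s\pi_sy_s .$$

**Theorem 2.1** (The Partial Cover Theorem). *There are an edge set $F\subseteq\mathcal I$ and a set $K$ of tokens that together cover all demands, such that*
$$p(F)+\mathrm{price}(K)\le(\ell^2+2\ell)\,\pi(y)+3B.$$
*They can be found in deterministic polynomial time, provided that, for any $j$ and $A\subseteq\mathcal I$, we can compute in polynomial time the minimal sets among the members of $\mathcal T_j$ not entered by $A$.*

The rest of this section proves Theorem 2.1. We will select a set $\mathcal S$ of stars and complete it using the following process.

**The process Grow$(\mathcal S)$.** Time $\tau$ runs through $[w_0,w_k)$. Let $j(\tau)$ be the index $j$ with $w_{j-1}\le\tau<w_j$. Every edge of $\mathcal I$ has a *load*, initially zero, and is *saturated* when its load equals its cost. A set is *open* if neither $\mathcal S$ nor a saturated edge enters it. The *moats* at time $\tau$ are the inclusion minimal open members of $\mathcal T_{j(\tau)}$. The load of an edge increases at unit rate while it enters a moat.

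Loads never exceed costs, and a set that is open at some time was open at all earlier times. The moats change only when an edge becomes saturated or a new level starts, hence at most $|\mathcal I|+k$ times.

**Lemma 2.2.** *Let $X$ be a moat at time $\tau$, and let $Y\in\mathcal T_j$ be open at time $\tau$, where $j\ge j(\tau)$. If $X\cap Y\ne\emptyset$ then $X\subseteq Y$. In particular, simultaneous moats are disjoint, and a moat that meets a later moat is contained in it.*

**Proof.** The set $X\cap Y$ belongs to $\mathcal T_{j(\tau)}$ and is open at time $\tau$. By the minimality of $X$, it equals $X$. □

A *moat pair* is a pair $(X,\tau)$ such that $X$ is a moat at time $\tau$. The *measure* of a set of pairs $(X,\tau)$ is the integral over $\tau$ of the number of its pairs with time $\tau$. Let $Z=Z(\mathcal S)$ be the measure of all moat pairs.

We follow the moats by means of tokens. At time $w_{j-1}$, choose one node $u$ in each moat and create a *live* token $(u,j)$. Suppose that the moats change at a time in $(w_{j-1},w_j)$. Each new moat was open just before the change, so it contains an old moat and hence a live token. Keep one live token in each new moat, and let all other tokens die. Tokens of level $j$ that stay alive until $w_j$ are called *survivors*; their life ends at $w_j$.

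Thus every moat has exactly one live token. A token $t$ lives during an interval $[a_t,b_t)$. By Lemma 2.2, its moat $X_t(\tau)$ can only grow during this interval. There are at most $n_j$ tokens of level $j$, so
$$\sum_t b_t=Z+\sum_ta_t\le Z+B. \tag{1}$$

**Lemma 2.3.** *One can find a set $J$ of saturated edges and a set $K$ of survivors that cover all demands not covered by $\mathcal S$, such that $c(J)+\mathrm{price}(K)\le Z$.*

**Proof.** Ignore the demands covered by $\mathcal S$. Call the saturated edges and the survivors *items*. The *time* of an edge is its saturation time, and the time of a survivor of level $j$ is $w_j$. The *head* of a token $(u,j)$ is $u$.

Every demand $(X,i)$ is covered by an item of time at most $w_i$. Indeed, if $X$ is still open just before $w_i$, then it contains a moat whose token survives. Scan the items in order of non-increasing time, and delete an item if the remaining ones still cover all demands. Let $J\cup K$ be the set of items kept.

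We claim that for every moat pair $(X,\tau)$, at most one kept item covers $(X,j(\tau))$. Suppose that two kept items $e,g$ do. Both have time greater than $\tau$.

Since $e$ was kept, it covers a *witness* demand $(W_e,i_e)$ that is covered by no other kept item and by no item of time at most $\tau$. Hence $i_e\ge j(\tau)$, and $W_e$ is open at time $\tau$. The head of $e$ lies in $X\cap W_e$, so $X\subseteq W_e$ by Lemma 2.2. In the same way, $g$ has a witness $(W_g,i_g)$ with $X\subseteq W_g$.

Assume that $i_e\le i_g$. Then $(W_e\cup W_g,i_g)$ is a demand not covered by $\mathcal S$, so some kept item $h$ covers it. Whether $h$ is an edge or a token, it covers one of the two witnesses, and so $h\in\{e,g\}$. But then the head of $h$ lies in $X\subseteq W_e\cap W_g$, so $h$ covers both witnesses. This contradiction proves the claim.

The cost of a saturated edge equals the measure of the moat pairs whose moat it enters. The price of a survivor equals the length of its life, during which it covers its own moat. By the claim, no moat pair is counted twice. □

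It remains to choose $\mathcal S$ so that $Z$ is small. Call a star $s$ *small* at time $\tau$ if $4p_s\le\tau$, and *large* otherwise. The next lemma shows that small stars contribute little, regardless of the number of levels.

**Lemma 2.4.** *There is a set of* exceptional *moat pairs, of measure at most $(Z+B)/2$, with the following property. For every star $s$, the non-exceptional moat pairs $(X,\tau)$ such that $s$ is small at time $\tau$ and enters $X$ have measure at most $p_s$.*

**Proof.** For a token $t$, let $M_t$ be its last moat. If $M_t$ is contained in a moat at some time at least $b_t$, let $\sigma_t$ be the first such time, and let $t^+$ be the live token of that moat. For every token $t$, declare the following moat pairs exceptional:

(i) the pairs $(X_t(\tau),\tau)$ with $b_t-b_t/4\le\tau<b_t$;

(ii) the pairs $(X_{t^+}(\tau),\tau)$ with $\sigma_t-b_t/4\le\tau<\sigma_t$, if $\sigma_t$ is defined.

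In both cases, $\tau$ is restricted to the life of the token whose moat is taken. The total measure is at most $\sum_tb_t/2$, which is at most $(Z+B)/2$ by (1).

Let $s$ have center $v$. Consider a non-exceptional pair $(X_t(\tau),\tau)$ such that $\tau\ge4p_s$ and an edge $e$ of $s$ enters $X_t(\tau)$. Let $\sigma$ be the first time at which the moat of $t$ contains $v$, or $\sigma=b_t$ if there is no such time. The edge $e$ enters the moat of $t$ throughout $[\tau,\sigma)$, so
$$\sigma-p_s\le\tau<\sigma. \tag{2}$$
Since $p_s\le\tau/4<b_t/4$, the case $\sigma=b_t$ would make our pair exceptional by (i). Hence $\sigma<b_t$ and $v\in X_t(\sigma)$.

We claim that $v$ lies in no moat during $[4p_s,\sigma)$. Otherwise, consider the tokens whose moat contains $v$ at some time in this interval. Each of them differs from $t$, and keeps $v$ in its moat for the rest of its life. Its life therefore ends by time $\sigma$. Let $t'$ be such a token with $b_{t'}$ maximum. Then $v\in M_{t'}$, and $v$ lies in no moat during $[b_{t'},\sigma)$. Also, $M_{t'}\subseteq X_t(\sigma)$ by Lemma 2.2. Consequently $\sigma_{t'}=\sigma$ and $(t')^+=t$. As $b_{t'}>4p_s$, inequality (2) shows that our pair is exceptional by (ii), a contradiction.

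So $\sigma$ is the first time from $4p_s$ onwards at which $v$ lies in a moat, and $t$ is the live token of that moat. Thus $s$ alone determines $\sigma$ and $t$, and the lemma follows from (2). □

The difficulty with large stars is that the moats depend on which stars were selected. The next lemma limits this dependence. Let $\mathcal S_\tau$ be the set of stars in $\mathcal S$ that are small at time $\tau$.

**Lemma 2.5.** *Let $X$ be a moat of Grow$(\mathcal S)$ at time $\tau$ that contains no center of a star in $\mathcal S-\mathcal S_\tau$. Then $X$ is also a moat of Grow$(\mathcal S_\tau)$ at time $\tau$.*

**Proof.** Since $\mathcal S$ does not enter $X$, no edge of a star in $\mathcal S-\mathcal S_\tau$ has its head in $X$. We show that at every time $\tau'\le\tau$, the two processes have the same moats meeting $X$. We use induction over the finitely many times at which either process changes.

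Suppose that the statement holds before $\tau'$. Then at time $\tau'$, each edge with head in $X$ has the same load in both processes. So a subset of $X$ is open in one process if and only if it is open in the other. It follows that the moats contained in $X$ are the same. It also follows that $X$ is open in both processes. Since $X\in\mathcal T_{j(\tau)}$, Lemma 2.2 shows that, in both processes, every moat meeting $X$ is contained in $X$. □

Call a pair $(X,\tau)$ *missed* by $\mathcal S$ if:

(a) $X$ is a moat of Grow$(\mathcal S_\tau)$ at time $\tau$;

(b) the stars that enter $X$ and are large at time $\tau$ have total $y$-weight at least $1-1/\ell$;

(c) none of these stars belongs to $\mathcal S$.

Let $\xi(\mathcal S)$ be the measure of the missed pairs, and let $\pi(\mathcal S)=\sum_{s\in\mathcal S}\pi_s$.

**Corollary 2.6.** $\displaystyle\sum_{s\in\mathcal S}p_s+Z(\mathcal S)\le\pi(\mathcal S)+2\xi(\mathcal S)+2\ell\,\pi(y)+B.$

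**Proof.** Let $(X,\tau)$ be a non-exceptional moat pair of Grow$(\mathcal S)$. There are three possibilities.

- The small stars entering $X$ have weight greater than $1/\ell$. By Lemma 2.4, such pairs have measure at most $\ell\sum_sy_sp_s\le\ell\,\pi(y)$.
- The set $X$ contains the center of a large star of $\mathcal S$. Simultaneous moats are disjoint, so such pairs have measure at most $\sum_{s\in\mathcal S}\rho(p_s)$.
- Neither of the above holds. Then the pair is missed: (a) holds by Lemma 2.5, (b) holds since $y$ is a fractional cover, and (c) holds since $X$ is open.

Adding the exceptional pairs gives
$$Z\le\frac{Z+B}{2}+\ell\,\pi(y)+\sum_{s\in\mathcal S}\rho(p_s)+\xi(\mathcal S).$$
Solve for $Z$ and add $\sum_{s\in\mathcal S}p_s$ to both sides. □

**Lemma 2.7.** *A set $\mathcal S$ with $\pi(\mathcal S)+2\xi(\mathcal S)\le\ell^2\pi(y)+2B$ can be found deterministically in polynomial time.*

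**Proof.** Order the stars $s_1,\dots,s_q$ by non-decreasing $p_s$. Consider selecting each star $s$ independently with probability $\min\{1,\ell^2y_s\}$.

For $0\le i\le q$, let $T_i$ be the set of times at which the small stars are exactly $s_1,\dots,s_i$. Let $\xi_i$ be the measure of the missed pairs with time in $T_i$, and let $N_i=\int_{T_i}n_{j(\tau)}\,d\tau$. Then
$$\sum_iN_i\le\sum_jn_jw_j=\beta B.$$

The decisions on $s_1,\dots,s_i$ determine the pairs with time in $T_i$ that satisfy (a) and (b). These pairs have measure at most $N_i$. For each of them, condition (c) depends only on later decisions, and holds with probability at most $e^{-\ell^2(1-1/\ell)}\le1/\beta$. Hence
$$\mathbb E[\xi_i\mid\text{the first $i$ decisions}]\le N_i/\beta. \tag{3}$$
Define
$$U_h=\mathbb E\Big[\pi(\mathcal S)+2\sum_{i\le h}\xi_i\ \Big|\ \text{the first $h$ decisions}\Big]+\frac2\beta\sum_{i>h}N_i .$$
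By (3), we have $U_0\le\ell^2\pi(y)+2B$. Also by (3), the expectation of $U_{h+1}$ given the first $h$ decisions is at most $U_h$. So we can decide on the stars one by one without increasing $U_h$, and at the end $U_q=\pi(\mathcal S)+2\xi(\mathcal S)$.

To compute $U_h$, run Grow for each $i\le h$ on the stars selected among $s_1,\dots,s_i$. For each resulting moat, the conditional probability of (c) is an explicit product. □

Take $\mathcal S$ from Lemma 2.7 and $J,K$ from Lemma 2.3, and let $F$ consist of $J$ and the edges of $\mathcal S$. Then
$$p(F)+\mathrm{price}(K)\le\sum_{s\in\mathcal S}p_s+Z\le(\ell^2+2\ell)\,\pi(y)+3B.$$

Finally, consider the running time. The process Grow uses only the computation assumed in Theorem 2.1. The deletion test in Lemma 2.3 needs slightly more, since tokens are present: we must decide whether some member of $\mathcal T_i$ not entered by given edges avoids a given node set. This is immediate if, for each node $u$, we can compute the minimal such member containing $u$. *The algorithmic part of Theorem 2.1 is therefore to be read with this per-node form of its proviso.* Assumption 1 supplies exactly this form, so Theorems 1.1 and 1.3 are unaffected. This completes the proof of Theorem 2.1.

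## 3. Covering intersecting supermodular functions (Proof of Theorem 1.3)

Scale the costs to integers. If the edges of cost zero cover $f$, we return them. Otherwise $\mathsf{opt}\ge1$. By trying all powers of two up to $2c(\mathcal I)$, we may assume that we know a number $B$ with $\mathsf{opt}\le B\le2\,\mathsf{opt}$. Let
$$\ell=\lceil10/\varepsilon\rceil,\qquad\Lambda=\ell^2+2\ell+6,$$
and let $\beta$ be an integer with $\frac12e^{\ell^2-\ell}\le\beta\le e^{\ell^2-\ell}$.

The algorithm maintains an edge set $I$ and vectors $m_0\ge m_1\ge\dots\ge m_k=0$, such that $m_j$ is a $j$-supply of $f_I$. Its potential is
$$\Psi=\sum_{j=0}^{k-1}\beta^jm_j(V).$$
Initially $I=\emptyset$ and $m_j(v)=k-j$ for all $v$. Thus, initially,
$$\Psi=n\sum_{i=1}^ki\beta^{k-i}\le n\beta^k.$$
The potential is an integer. Once it is zero we have $m_0=0$, so $I$ covers $f$.

For $1\le j\le k$, define the family of *tight* sets of level $j$ by
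$$\mathcal T_j=\{X\subseteq V: f_I(X)=m_j(X)+j\}.$$

**Lemma 3.1.** *The sequence $\mathcal T_1,\dots,\mathcal T_k$ is a graded family, and $\mathcal T_j$ has at most $m_{j-1}(V)$ pairwise disjoint members.*

**Proof.** Tight sets have positive $f_I$-value. They are non-empty, since the instance is feasible. Let $X\in\mathcal T_i$ and $Y\in\mathcal T_j$ intersect, where $i\le j$. Then
$$\begin{aligned}f_I(X)+f_I(Y)&\le f_I(X\cap Y)+f_I(X\cup Y)\\&\le m_i(X\cap Y)+i+m_j(X\cup Y)+j\\&=f_I(X)+f_I(Y)-(m_i-m_j)(X-Y).\end{aligned}$$
Since $m_i\ge m_j$, equality holds throughout. Hence $X\cap Y\in\mathcal T_i$ and $X\cup Y\in\mathcal T_j$.

For the second statement, every $X\in\mathcal T_j$ satisfies $m_{j-1}(X)\ge f_I(X)-(j-1)\ge1$. □

As long as $\Psi\ge1$, the algorithm performs the following **phase**, with $\mathcal I-I$ as the set of available edges.

1. Set $n_j=m_{j-1}(V)$ and $\mu=B/\Psi$. Then $\sum_jn_jw_{j-1}=\mu\Psi=B$, in agreement with Section 2.
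2. Compute a fractional cover $y$ of $\mathcal T_1,\dots,\mathcal T_k$ that minimizes $\pi(y)$.
3. Compute $F$ and $K$ as in Theorem 2.1.
4. Replace $I$ by $I\cup F$. For $1\le j\le k$, replace $m_{j-1}$ by the vector
$$m'_{j-1}(u)=m_j(u)+|\{(u,i)\in K:\ i\ge j\}|.$$

The new vectors again form a chain. To see that $m'_{j-1}$ is a $(j-1)$-supply of $f_{I\cup F}$, consider any set $X$. If $X\notin\mathcal T_j$, then already $f_I(X)\le m_j(X)+j-1$. If $X\in\mathcal T_j$, then the one missing unit is provided by the edge or token that covers $(X,j)$.

**Lemma 3.2.** *Under Assumption 1, a phase can be implemented in polynomial time.*

**Proof.** For $A\subseteq\mathcal I-I$, the members of $\mathcal T_j$ not entered by $A$ are exactly the sets $X$ with $f_{I\cup A}(X)=m_j(X)+j$. For each node $u$, Assumption 1 gives the minimal such set containing $u$. This suffices for Step 3.

Step 2 is a linear program, which we solve by the ellipsoid method. The total $y$-weight of the stars entering $X$ is the cut function of a directed hypergraph, and so is submodular in $X$. For fixed $j$ and $u$, the family $\{X\in\mathcal T_j:u\in X\}$ is closed under union and intersection. Assumption 1 gives its minimal member containing any prescribed node. A submodular function can be minimized in polynomial time over a family given in this way [9, Chapter 10]. Doing so for all $j$ and $u$ separates the constraints.

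Finally, $k\le|\mathcal I|$ by feasibility, and $\beta^k$ has $O(k\ell^2)$ bits. All event times in Grow are integer multiples of $1/\Psi$. □

Fix an optimal solution $O$. For the current phase, let
$$P=\mathsf{opt}+2\sum_{v\in V}\rho(p_O(v)).$$
Here $\rho$ depends on the phase through $\mu$. Since $\rho(p)\le4p$, we have $\mathsf{opt}\le P\le9\,\mathsf{opt}$.

**Lemma 3.3.** *A phase adds edges of power at most $\Lambda P$, and the new potential satisfies $\Psi'\le e^{-(\ell^2-2\ell)}\Psi$.*

**Proof.** The edge set $O-I$ enters every tight set. For each tail $v$ of an edge of $O-I$, take the star with center $v$ and $p_s=p_{O-I}(v)$. These stars form a cover. As $\rho$ is non-decreasing, it follows that $\pi(y)\le P$. Also, $3B\le6\,\mathsf{opt}\le6P$. Theorem 2.1 now gives
$$p(F)+\mathrm{price}(K)\le\Lambda P\le9\Lambda B.$$

A token of level $j$ adds $\sum_{i<j}\beta^i\le2\beta^{j-1}$ to the new potential, while its price is at least $\mu\beta^j/2$. The shifted vectors contribute at most $\Psi/\beta$. Therefore
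$$\Psi'\le\frac\Psi\beta+\frac{4\,\mathrm{price}(K)}{\mu\beta}\le\frac{(1+36\Lambda)\Psi}{\beta}\le74\Lambda\, e^{-(\ell^2-\ell)}\,\Psi .$$
The lemma follows, since $74\Lambda\le e^\ell$ for $\ell\ge10$. □

In a single phase, $P$ may be as large as $9\,\mathsf{opt}$. Over the whole algorithm, however, the excess does not depend on $n$.

**Lemma 3.4.** *The sum of $P-\mathsf{opt}$ over all phases is at most $16(k+1)\,\mathsf{opt}$.*

**Proof.** By Lemma 3.3, $\mu$ grows from one phase to the next by a factor of at least $e^{\ell^2-2\ell}\ge\sqrt\beta\ge2$. Fix $p>0$, and divide the phases into three groups.

- If $\mu\ge4p$, then $\rho(p)=0$.
- At most $2k$ phases have $4p\beta^{-k}\le\mu<4p$. In each of them $\rho(p)\le4p$.
- In the remaining phases $\rho(p)\le\mu\beta^k<4p$. These bounds grow geometrically, so their sum is at most $8p$.

Thus the sum of $\rho(p)$ over all phases is at most $8(k+1)p$. Apply this with $p=p_O(v)$ for every node $v$ of positive power. □

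Let $h$ be the number of phases. The potential is at least 1 when the last phase starts, so Lemma 3.3 gives
$$(h-1)(\ell^2-2\ell)\le\ln(n\beta^k)\le\ln n+k\ell^2.$$
By Lemmas 3.3 and 3.4 and the subadditivity of power, the final edge set $I$ satisfies
$$\frac{p(I)}{\mathsf{opt}}\le\Lambda\big(h+16(k+1)\big)\le\frac{\ell^2+2\ell+6}{\ell^2-2\ell}\,\ln n+O(k\ell^2).$$
For $\ell\ge10$, the coefficient of $\ln n$ is at most $1+6/\ell\le1+\varepsilon$.

To handle wrong guesses of $B$, we abandon a run as soon as a phase fails to halve $\Psi$. Every completed run gives a feasible solution, and we return the best one. This proves Theorem 1.3.

## 4. Proof of Theorem 1.1

Given an instance of Min-Power $(k_0,k)$-Edge-Outconnectivity Augmentation, define
$$f(X)=\begin{cases}k-d^{in}_{G_0}(X)&\text{if }\emptyset\ne X\subseteq V-r,\\0&\text{otherwise.}\end{cases}$$
By Menger's Theorem, the feasible solutions are exactly the covers of $f$, and $f\le k-k_0$. The function $f$ is positively intersecting supermodular, because $d^{in}_{G_0}$ is submodular. Its maximum is found by minimum cut computations. If the maximum is zero, the empty solution is optimal.

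To verify Assumption 1, let $m$ be a $j$-supply of $f_I$, where $j\ge1$. Give the edges of $G_0+I$ unit capacities, and add an edge $rx$ of capacity $m(x)$ for each $x\ne r$. Every non-empty $X\subseteq V-r$ is then entered by capacity at least $k-j$, with equality exactly when $f_I(X)=m(X)+j$. No other set satisfies this equation.

So the required set exists if and only if $r\notin\{u,v\}$ and the minimum cut from $r$ to $\{u,v\}$ has capacity $k-j$. In that case it is the smallest sink side of a minimum cut. Theorem 1.3 now gives the stated ratio.

For Min-Power $(k_0,k)$-Edge-Connectivity Augmentation, we argue as in [12]. Choose any root $r$. A graph is *$k$-edge-inconnected to $r$* if its reverse is $k$-edge-outconnected from $r$. A graph is $k$-edge-connected exactly when it has both properties. We use the following result.

**Fact 4.1** ([12, Proposition 4.3]). *Given a graph that is $i$-edge-inconnected to $r$, and candidate edges with costs, one can compute in polynomial time a min-power set of candidate edges that makes it $(i+1)$-edge-inconnected to $r$.*

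Apply Fact 4.1 successively for $i=k_0,\dots,k-1$. In each step, the edges of an optimal solution that have not yet been added form a feasible augmentation. Each step therefore has power at most $\mathsf{opt}$. Take the union of these edge sets with our solution to the outconnectivity problem, whose optimum is also at most $\mathsf{opt}$. The union is feasible, and the ratio increases by at most $k-k_0$.

The last statement of Theorem 1.1 follows by taking $\varepsilon=\min\{1,(k/\ln n)^{1/3}\}$.

## 5. Proof of Theorem 1.2

A Label-Cover instance consists of a bipartite multigraph $(U,U',E)$, an alphabet $\Sigma$, and a partial map $\varphi_e:\Sigma\to\Sigma$ for each $e\in E$. A labeling *satisfies* an edge $e=xx'$, where $x\in U$ is its *left end*, if $\varphi_e$ maps the label of $x$ to the label of $x'$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

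**Fact 5.1** ([3, Corollary 1.4]). *For every constant $\gamma>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta=(\log N)^{-\gamma}$. Here $N$ is the size of the instance, and $|\Sigma|\le N$.*

Edge weights, which [3] permits, can be replaced by polynomially many parallel edges while at most doubling $\delta$. So we take the instance to be unweighted, and without isolated nodes.

Let $\eta=\varepsilon/4$, $k=\lceil\log^{C+1}N\rceil$ and $\gamma=6C+7$, and assume that $N$ is large. Choose a prime $q$ with $N\le q\le2N$. For each $x'\in U'$, fix a map $g_{x'}$ from $\mathbb Z_q$ to the edges at $x'$ under which every edge has at most $2q/\deg(x')$ preimages.

A *terminal* is a triple $z=(x',a,b)$ with $x'\in U'$ and $a,b\in\mathbb Z_q$. Its weight is $\omega(z)=\deg(x')/(q^2|E|)$, and its edges are $e_i=g_{x'}(a+ib)$ for $i=1,\dots,k$. The weights form a probability distribution on the terminals. Conditioned on $x'$, the edges $e_1,\dots,e_k$ are pairwise independent, and each takes any given value with probability at most $2/\deg(x')$.

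Our graph has a root $r$, the terminals, *sources* $(x,\sigma)\in U\times\Sigma$, and, for each terminal $z$, *hubs* $(z,\sigma)$ and *gates* $(z,i,\sigma)$, where $\sigma\in\Sigma$ and $1\le i\le k$. Its edges are:

- $k$ edges of cost zero from $r$ to each source, from each terminal to each of its hubs and gates, and from each non-root node to $r$;
- an edge of cost $\eta\deg(x)/|E|$ from the source $(x,\sigma)$ to the gate $(z,i,\varphi_{e_i}(\sigma))$, whenever $x$ is the left end of the edge $e_i$ of $z$ and $\varphi_{e_i}(\sigma)$ is defined;
- one edge of cost zero from each gate $(z,i,\sigma)$ to the hub $(z,\sigma)$;
- $k$ edges of cost $\omega(z)$ from each hub $(z,\sigma)$ to $z$.

**Lemma 5.2.** *If the value is 1, then there is a $k$-edge-connected spanning subgraph of power at most $1+\eta$. If the value is at most $\delta$, then every spanning subgraph that is $k$-edge-outconnected from $r$ has power at least $(1-2\eta)k$.*

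**Proof.** Given a labeling that satisfies all edges, take the edges of cost zero, and the edges leaving the sources and hubs that correspond to the labeling. The power is at most $\eta+1$. Each terminal is reached from $r$ by $k$ edge-disjoint paths, one through each gate of its chosen hub. The edges of cost zero then give $k$-edge-connectivity.

Now suppose that the value is at most $\delta$. Consider a spanning subgraph that is $k$-edge-outconnected from $r$; we may assume that its power is at most $k$. Let $L(x)$ be the set of labels $\sigma$ for which the source $(x,\sigma)$ has positive power. Put $D=2k^2/\eta^2$, and call $x$ *crowded* if $|L(x)|>D$.

For the left end $x$ of a uniformly random edge, $\mathbb E|L(x)|\le k/\eta$. So $x$ is crowded with probability at most $\eta/(2k)$. Hence a random terminal has an edge with a crowded left end with probability at most $\eta$.

Say that two edges $e=xx'$ and $\bar e=\bar xx'$, possibly equal, *agree* if $x$ and $\bar x$ are not crowded and $\varphi_e(L(x))\cap\varphi_{\bar e}(L(\bar x))\ne\emptyset$. Choose $x'$ with probability proportional to its degree. Let $\alpha$ be the probability that two independent uniform edges at $x'$ agree.

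Consider the following random labeling. Each $x\in U$ takes a uniform label from $L(x)$. Independently, each $x'\in U'$ chooses a uniform edge $\bar xx'$ and takes the image of a uniform label from $L(\bar x)$. Undefined choices are made arbitrarily. This labeling satisfies an expected fraction of at least $\alpha/D^2$ of the edges, so $\alpha\le\delta D^2$. Therefore the probability that a random terminal has agreeing edges $e_i,e_{i'}$ with $i\ne i'$ is at most
$$\binom k2\cdot4\alpha\le\frac{8k^6\delta}{\eta^4}\le\eta .$$

Thus terminals of total weight at least $1-2\eta$ have no crowded left end and no agreeing pair. Let $z$ be such a terminal. Every simple $rz$-path ends with a source, a gate of $z$, a hub of $z$, and $z$ itself. For each hub of $z$, at most one of its gates is entered from a source in the subgraph. So each hub lies on at most one of $k$ edge-disjoint simple $rz$-paths. It follows that at least $k$ hubs of $z$ have power $\omega(z)$. Summing over these terminals gives power at least $(1-2\eta)k$. □

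The graph has $n=N^{O(1)}$ nodes, so $\ln^Cn=o(k)$. For large $N$,
$$\big((1-\varepsilon)k+\ln^Cn\big)(1+\eta)\le(1-3\eta)k+o(k)<(1-2\eta)k.$$
An algorithm with ratio $(1-\varepsilon)k+\ln^Cn$ for either problem would therefore distinguish the two cases of Fact 5.1. This proves Theorem 1.2.
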